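# DOES THE INEXACT PROXIMAL GRADIENT METHOD STAY NEAR STATIONARITY? A SHARP FLOOR AND A THRESHOLD AT DIMENSION FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the proximal Polyak-Łojasiewicz condition, gradient errors of size $\delta$ cost the proximal gradient method at most $\delta^2/(2\mu)$ in objective value, however long it runs. We ask whether the gradient mapping also stays small. If the smooth part has curvature in $[-\ell,L]$, the worst limiting value of its squared norm is

$$(1+o(1))\,\delta^2\left(\frac{\ell L}{\mu(\ell+L)}+\frac12\ln\frac L\mu\right),\qquad L/\mu\to\infty .$$

Thus errors accumulate even on strongly convex problems. On convex problems in dimension $d$, the accumulation stops at $e^{\Theta(d)}\delta$. Finally, the classical monotonicity of the gradient norm on convex problems survives small errors, uniformly in time, if and only if $d\le3$.

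## INTRODUCTION

Consider the composite problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+r(x),$$

with $f$ smooth, $r$ convex, and $\nabla f$ known up to an additive error $\delta$. Anonymous (n.d.) study the proximal gradient method for this problem under the proximal Polyak-Łojasiewicz (PL) condition of Karimi et al. (2016). They bound the limiting objective gap by $O(\delta^2/\mu)$ and conclude that errors do not accumulate.

The objective gap is usually not observable. One monitors the gradient mapping instead, which is the gradient when $r=0$. Once its norm has reached the noise level, does it stay there?

The known bounds leave a wide gap. Stonyakin et al. (2023) show that the *best* iterate of inexact gradient descent has gradient norm at most $\delta+o(1)$. For the current iterate, their objective bound gives only $\delta\sqrt{L/\mu}$. The multi-step bounds of Vernimmen & Glineur (2025), for relative errors, also concern the best iterate. For linear dynamics, the failure of dimension-free sup-norm estimates goes back to Baillon (1980); see Kalton & Portal (2008) for discrete time.

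Logarithmic last-iterate losses are known for the *objective value* of subgradient methods (Harvey et al., 2019; Zamani & Glineur, 2023; Beretta et al., 2026), and Condat & Richtárik (2026) analyze the last iterate of proximal stochastic gradient descent. We know of no earlier sharp answer to the question above. Our contributions are as follows.

1. **A logarithmic law for convex problems.** After $N$ steps, errors contribute $(1+o(1))\delta\sqrt{\frac12\ln N}$ to the gradient mapping. A weighted $\ell_1$ regularizer attains this (Section 2.1).

2. **The floor under the proximal PL condition.** We prove the formula in the abstract, with both constants sharp and uniformly in $\ell$ (Section 2.2). It carries over to the decentralized method (Section 3).

3. **Dependence on dimension.** For convex problems in dimension $d$, the worst floor is $e^{\Theta(d)}\delta$. For $d\le3$, small errors can only slightly increase the gradient norm. For $d\ge4$, arbitrarily small errors can multiply it by a fixed factor (Section 2.3).

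## 1 Problem Statement

**Notation.** We use the Euclidean norm for vectors and the Frobenius norm for matrices. We write $t_+=\max(t,0)$, $F^*=\inf F$ and $\partial F=\nabla f+\partial r$.

### 1.1 Non-Distributed Case

**Assumption 1** (Curvature). *The function $r$ is proper, closed and convex, and $F^*>-\infty$. The function $f$ is differentiable, and both $\frac L2\|\cdot\|^2-f$ and $f+\frac\ell2\|\cdot\|^2$ are convex, where $0\le\ell\le L$.*

The case $\ell=0$ is the convex one, and $\ell=L$ allows every $f$ with $L$-Lipschitz gradient. Define

$$m_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+r(y),\qquad Tx=\arg\min m_x,\qquad M(x)=\min m_x .$$

The gradient mapping is $G(x)=L(x-Tx)$. We also put $D(x)=2L(F(x)-M(x))$.

**Assumption 2** (Proximal PL). *For some $0<\mu\le L$ and all $x$, $D(x)\ge2\mu(F(x)-F^*)$. We write $\kappa=L/\mu$.*

**Assumption 3** (Inexact Gradient). *The iterates, called a run, satisfy*

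$$x^{k+1}=\operatorname{prox}_{r/L}\Big(x^k-\tfrac1L\big(\nabla f(x^k)+e^k\big)\Big),\qquad\|e^k\|\le\delta,$$

*where $\delta>0$ and the errors are otherwise arbitrary.*

Assumptions 1 and 3 hold throughout, and Assumption 2 only where stated. A shorter constant step $\alpha$ is covered by taking $L=1/\alpha$.

### 1.2 Distributed Case

Here $f=\frac1n\sum_if_i$, each $\nabla f_i$ is $L$-Lipschitz, and all nodes share $r$. Node $i$ forms $x_i^k-g_i^k/L$ from an inexact local gradient $g_i^k$. Several rounds of doubly stochastic, possibly time-varying, averaging turn these vectors into $z_i^{k+1}$. Then $x_i^{k+1}=\operatorname{prox}_{r/L}(z_i^{k+1})$. This is Algorithm 3 of Anonymous (n.d.) with a common regularizer.

## 2 Proximal Gradient Method

Dividing $F$ by $L$, we take $L=1$ in the lemmas, in Theorem 6 and in the proofs for this section. Put

$$h=\tfrac12\|\cdot\|^2-f,\qquad\gamma(x)=\operatorname{dist}(0,\partial F(x))^2\in[0,\infty].$$

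The function $h$ is convex with $(1+\ell)$-Lipschitz gradient. Hence $T=\operatorname{prox}_r\circ\nabla h$ is $(1+\ell)$-Lipschitz. Also $\|x^{k+1}-Tx^k\|\le\|e^k\|$.

We first collect standard one-step estimates (compare Teboulle & Vaisbourd, 2023).

**Lemma 4.** *For all $x,y$:*

*(a)* $\|G(x)\|^2\le D(x)\le\gamma(x)$.

*(b)* $M(x)\ge F(Tx)+\frac{\gamma(Tx)}{2(1+\ell)}$ *and* $\gamma(Tx)\le(1+\ell)^2\|G(x)\|^2$.

*(c)* $F(x^{k+1})\le M(x^k)+\frac12\delta^2$.

*(d) If $\ell=0$, then $\|Tx-y\|^2\le\|x-y\|^2+2(F(y)-M(x))$ and $\gamma(Tx)\le F(x)-F(Tx)\le\gamma(x)$.*

*Proof.* Let $B_h$ be the Bregman divergence of $h$. Strong convexity of $m_x$ gives

$$F(y)+B_h(y,x)=m_x(y)\ge M(x)+\tfrac12\|y-Tx\|^2. \tag{1}$$

(a) The first inequality is (1) with $y=x$. For the second, every $w\in\partial F(x)$ satisfies $m_x(y)\ge F(x)+\langle w,y-x\rangle+\frac12\|y-x\|^2\ge F(x)-\frac12\|w\|^2$.

(b) The vector $w=\nabla h(x)-\nabla h(Tx)$ lies in $\partial F(Tx)$. It satisfies $\|w\|\le(1+\ell)\|G(x)\|$ and $B_h(Tx,x)\ge\|w\|^2/(2(1+\ell))$.

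(c) The point $x^{k+1}$ minimizes $m_{x^k}+\langle e^k,\cdot\rangle$. With $p=Tx^k-x^{k+1}$, this gives $F(x^{k+1})\le m_{x^k}(x^{k+1})\le M(x^k)+\langle e^k,p\rangle-\frac12\|p\|^2$.

(d) The first claim follows from (1) and $B_h(y,x)\le\frac12\|x-y\|^2$. Parts (a) and (b) give $F(x)-F(Tx)\ge\frac12\|G(x)\|^2+\frac12\gamma(Tx)\ge\gamma(Tx)$. When $\gamma(x)<\infty$, convexity gives $F(x)-F(Tx)\le\sqrt{\gamma(x)}\|G(x)\|\le\gamma(x)$. □

In particular,

$$F(x^{k+1})\le F(x^k)-\tfrac12\|G(x^k)\|^2+\tfrac12\delta^2, \tag{2}$$

so $\liminf_k\|G(x^k)\|\le\delta$. Our subject is the upper limit.

### 2.1 Convex Case

Let $\ell=0$ and $q_i(x)=F(T^ix)-F(T^{i+1}x)$. By Lemma 4(d), these decrements are nonincreasing. They tend to zero, and only $q_0$ can be infinite. For $\lambda>0$, count how long exact steps keep the decrement above $\lambda$:

$$\xi_x(\lambda)=\#\{i\ge0:q_i(x)>\lambda\},\qquad\zeta_x(\lambda)=\#\{i\ge1:q_i(x)>\lambda\}.$$

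The key lemma says that, up to one step, these counts are nonexpansive functions of $x$.

**Lemma 5.** *If $\ell=0$, then for all $x,y$,*

$$\int_0^\infty\big(\zeta_x(\lambda)-\xi_y(\lambda)\big)_+^2\,d\lambda\le\|x-y\|^2 .$$

The proof is in Appendix A.1. It compares two orbits at independent times, a device familiar from Crandall & Liggett (1971).

**Theorem 6.** *Let $\ell=0$, $L=1$, and $N=(J+1)K$ with integers $K\ge2$ and $J\ge1$. Put $E_j=\sum_{jK<i\le(j+1)K}\|e^{N-i}\|$. For every point $y$,*

$$\|G(x^N)\|\le\left[\|G(y)\|^2+\frac1{(K-1)^2}\left(\frac{\|x^0-y\|}J+\Big(\sum_{j=1}^J\frac{E_j^2}{2j-1}\Big)^{1/2}\right)^2\right]^{1/2}+2E_0 .$$

*Proof.* Put $m=K-1$ and $z_j=x^{N-(j+1)K}$, so that $z_J=x^0$. Nonexpansiveness gives $\|z_{j-1}-T^Kz_j\|\le E_j$. Since $\xi_{T^Kz}=(\zeta_z-m)_+$, Lemma 5 provides nonnegative functions $\eta_j,\eta_*$ with

$$\zeta_{z_{j-1}}\le(\zeta_{z_j}-m)_++\eta_j,\quad\|\eta_j\|_{L^2}\le E_j,\qquad\zeta_{z_J}\le\xi_y+\eta_*,\quad\|\eta_*\|_{L^2}\le\|x^0-y\|.$$

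Fix $\lambda$ with $\|G(y)\|^2<\lambda<q_m(z_0)$. Then $\zeta_{z_0}\ge m$. Moreover $q_1(y)\le\gamma(Ty)\le\|G(y)\|^2$, so $\xi_y\le1$ and $(\zeta_{z_J}-m)_+\le\eta_*$.

Let $n$ be the first $j\ge1$ with $\zeta_{z_j}<m$, or $n=J$ if there is none. Unrolling the recursion gives $nm\le\sum_{j\le n}\eta_j+\eta_*\mathbf 1_{n=J}$. Since $\sum_{j\le n}(2j-1)=n^2$, Cauchy–Schwarz yields

$$m\le\frac{\eta_*(\lambda)}J+\Big(\sum_{j=1}^J\frac{\eta_j(\lambda)^2}{2j-1}\Big)^{1/2}.$$

Take $L^2$ norms over the admissible interval of $\lambda$. This bounds $q_m(z_0)$ by the square bracket in the statement; the bound is trivial if the interval is empty. Finally, $\|G(T^Kz_0)\|^2\le q_m(z_0)$, $\|x^N-T^Kz_0\|\le E_0$, and $G$ is 2-Lipschitz. □

**Corollary 7.** *Let $\ell=0$ and let $x^*$ be a minimizer. With $o(1)$ depending only on $N\to\infty$,*

$$\|G(x^N)\|\le(1+o(1))\left(\frac{L\|x^0-x^*\|}N+\delta\sqrt{\tfrac12\ln N}\right).$$

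*Conversely, for each $N\ge1$ there is a convex problem and a run with $x^0=x^*$ and $\|G(x^N)\|^2\ge\delta^2(\frac12\ln N-2)$.*

*Proof.* Take $K=\lceil(\ln N)^{1/4}\rceil+1$. Discard fewer than $K$ initial steps, which adds at most $K\delta$ to the distance from $x^*$. Apply Theorem 6 with $y=x^*$, using $E_j\le K\delta$ and $\sum_{j\le J}\frac1{2j-1}\le1+\frac12\ln J$.

For the converse, scale to $\delta=1$. Let $f=0$ and $r(x)=\sum_{i=1}^{N+1}c_i|x_i|$ with $c_i=(2i)^{-1/2}$. Writing $j=N+1-k$, set

$$x_i^k=c_i\,j\Big(1-\frac ji\Big)_+,\qquad e_i^k=-c_i\frac{2j-1}i\,\mathbf 1_{i\ge j}.$$

Then $x^0=0$ and $x_i^{k+1}=(x_i^k-e_i^k-c_i)_+$, so this is a run. Its errors satisfy

$$\|e^k\|^2\le\frac{(2j-1)^2}2\int_{j-1/2}^\infty t^{-3}\,dt=1 .$$

At the end $x_i^N=c_i(1-1/i)$ and $Tx^N=0$. Hence $\|G(x^N)\|^2=\sum_{i\le N+1}\frac{(1-1/i)^2}{2i}\ge\frac12\ln N-2$. □

### 2.2 Proximal PL Case

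Define the *stationarity floor*

$$\Phi(\ell,L,\mu)=\sup\ \limsup_{k\to\infty}\frac{\|G(x^k)\|}\delta ,$$

where the supremum is over all dimensions, problems and runs satisfying Assumptions 1–3.

**Theorem 8.** *As $\kappa\to\infty$, uniformly in $0\le\ell\le L$,*

$$\Phi(\ell,L,\mu)^2=(1+o(1))\left(\frac{\ell L}{\mu(\ell+L)}+\frac12\ln\kappa\right).$$

The proof is in Appendices A.2 and A.3. The objective bound alone gives $\Phi^2\le\kappa$. The true value is asymptotically $\kappa/2$ for general smooth $f$ and $\frac12\ln\kappa$ for convex $f$.

The two terms have different causes. Errors can push the iterate up a gentle slope and release it above a concave cliff, which produces the first term. They can also build up orthogonal gradient components on all time scales, which produces the second.

### 2.3 Fixed Dimension

Without errors, $\|G(x^k)\|$ is nonincreasing on convex problems. The example in Corollary 7 breaks this by using a growing number of coordinates. We now fix the dimension.

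**Theorem 9.** *There is an absolute constant $\theta>1$ such that the following hold for $\ell=0$.*

1. *Every run in $\mathbb R^d$ satisfies $\|G(x^N)\|\le2^{60d}(\|G(x^0)\|+4\delta)$ for all $N$. In particular, $\limsup_k\|G(x^k)\|\le5\cdot2^{60d}\delta$.*

2. *For every $\eta>0$ there is $C_\eta$, depending only on $\eta$, such that every run in dimension $d\le3$ satisfies*
$$\|G(x^N)\|\le(1+\eta)\|G(x^0)\|+C_\eta\delta\qquad\text{for all }N.$$

3. *For $d\ge4$ there is a single problem on which, for every $\delta>0$, some run has $\|G(x^0)\|=1$ and $\|G(x^N)\|=\theta^{\lfloor d/4\rfloor}$ for some $N$. There is also a strongly convex problem with a run satisfying $\limsup_k\|G(x^k)\|\ge\frac13\theta^{\lfloor d/4\rfloor}\delta$.*

The proof is in Appendix B. As $\delta\to0$, growth of the gradient norm produces an interval of critical values of a support function on the sphere. A Sard-type argument excludes this on $S^2$, while Whitney's (1935) example supplies it on $S^3$. The same geometric threshold is known for double normals of convex bodies (Kuiper, 1964) and for distance functions (Ferry, 1976). What is new here is the reduction, in both directions, between this geometry and the method.

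**Remark 10.** When $f=0$, the map $T$ is a gradient step on the Moreau envelope of $r$, whose gradient is $G$. The examples in Corollary 7 and in the first claim of Theorem 9(3) have $f=0$. They are therefore also runs of plain inexact gradient descent on smooth convex functions.

## 3 Analysis for Distributed Case

As in Lemma 10 of Anonymous (n.d.), we take the consensus accuracy as given.

**Corollary 11.** *In the setting of Section 1.2, let $F$ satisfy Assumptions 1 and 2. Suppose that at every step the stacked gradient errors have norm at most $\delta_g$, and $\sum_i\|z_i^k-\bar z^k\|^2\le\delta_c^2$, where $\bar z^k$ is the mean. Then*

$$\limsup_k\max_i\|G(x_i^k)\|\le\Phi(\ell,L,\mu)\,\frac{\delta_g+2L\delta_c}{\sqrt n}+3L\delta_c .$$

*The coefficient of $\delta_g$ cannot be reduced on any network.*

*Proof.* Put $\hat x^k=\operatorname{prox}_{r/L}(\bar z^k)$. Then $\sum_i\|x_i^k-\hat x^k\|^2\le\delta_c^2$. Averaging preserves means, so

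$$\big\|\bar z^{k+1}-\hat x^k+\tfrac1L\nabla f(\hat x^k)\big\|\le\frac{2\delta_c+\delta_g/L}{\sqrt n}.$$

Thus $(\hat x^k)$ is a run with $\delta=(\delta_g+2L\delta_c)/\sqrt n$. The bound follows because $G$ is $3L$-Lipschitz. For sharpness, give all nodes the same function, starting point and errors. □

## 4 Conclusion

The inexact proximal gradient method accumulates error in its gradient mapping, although it does not in its objective value. We determined the amount with sharp leading constants, and showed that on convex problems its behavior changes between dimensions three and four.

All results concern worst-case errors. We have not determined the base of the exponential in Theorem 9 or the growth of $C_\eta$.

## REFERENCES

Anonymous. Decentralized proximal gradient method for non-convex composite problems with inexact gradient. Manuscript under review, n.d.

J.-B. Baillon. Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. *C. R. Acad. Sci. Paris*, 290, 1980.

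G. Beretta, T. Cesari, and R. Colomboni. The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one. arXiv:2610.30143, 2026.

L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

M. Crandall and T. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.*, 93, 1971.

S. Ferry. When ε-boundaries are manifolds. *Fund. Math.*, 90, 1976.

N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

N. Kalton and P. Portal. Remarks on $\ell_1$ and $\ell_\infty$-maximal regularity for power-bounded operators. *J. Aust. Math. Soc.*, 84, 2008.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *ECML PKDD*, 2016.

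N. Kuiper. Double normals of convex bodies. *Israel J. Math.*, 2, 1964.

F. Stonyakin, I. Kuruzov, and B. Polyak. Stopping rules for gradient methods for non-convex problems with additive noise in gradient. *J. Optim. Theory Appl.*, 198, 2023.

M. Teboulle and Y. Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Math. Program.*, 201, 2023.

P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.

H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1, 1935.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## A Dimension-Free Bounds

### A.1 Proof of Lemma 5

Write $a_i=q_i(x)$, $b_j=q_j(y)$, $A_i=F(T^ix)$, $B_j=F(T^jy)$ and $P(i,j)=\|T^ix-T^jy\|^2$. A diagonal move $(i,j)\to(i+1,j+1)$ does not increase $P$. For moves in one index, Lemma 4 gives, whenever the terms are finite,

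$$P(i-1,j)-P(i,j)\ge2(A_i-B_j)+\gamma(T^ix)\ge2(A_i-B_j)+a_i\qquad(i\ge1), \tag{3}$$

$$P(i,j)-P(i,j+1)\ge2(B_j-A_i)-\gamma(T^jy)\ge2(B_j-A_i)-b_{j-1}\qquad(j\ge1). \tag{4}$$

Fix $\varepsilon>0$. Let $u_j=\#\{n\ge1:a_{j+n}>b_j+\varepsilon\}$ and $u_{-1}=0$. These numbers are finite and vanish for large $j$. Since $(b_j)$ is nonincreasing, $u_j\ge u_{j-1}-1$.

Build a path from $(0,0)$ whose stage $j$ leads from $(j+u_{j-1},j)$ to $(j+1+u_j,j+1)$:

- If $u_j\ge u_{j-1}$, increase the first index $u_j-u_{j-1}$ times, then move diagonally.
- Otherwise, increase the second index once.

The nondiagonal moves come in pairs. For each $n\ge1$ and each maximal interval $\{s,\dots,t-1\}$ on which $u_j\ge n$, one move of type (3) arrives at $(s+n,s)$ and one of type (4) leaves $(t+n,t)$. Together they decrease $P$ by at least

$$2\sum_{j=s}^{t-1}(a_{j+n}-b_j)+a_{s+n}-b_{t-1}.$$

Here $a_{s+n}>b_s\ge b_{t-1}$, so all terms are finite and the last difference is nonnegative. Sum over the pairs, use $P\ge0$, and let $\varepsilon\to0$:

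$$\|x-y\|^2\ge2\sum_{0\le j<i}(a_i-b_j)_+=2\int_0^\infty\#\{(i,j):0\le j<i,\ b_j\le\lambda<a_i\}\,d\lambda .$$

The counted pairs are those with $\xi_y\le j<i\le\zeta_x$. There are $w(w+1)/2$ of them, where $w=(\zeta_x-\xi_y)_+$. □

### A.2 Upper Bound in Theorem 8

Scale to $L=\delta=1$ and put $S=\ell\kappa/(1+\ell)$, so $\ell\kappa\le2S$. We may assume $\ell\ge1/\kappa$, since raising $\ell$ to this value changes $S$ by at most 1. Fix $\varepsilon\in(0,1)$. Below, $C$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$.

Lemma 4(c) and Assumption 2 give $F(x^{k+1})-F^*\le(1-\mu)(F(x^k)-F^*)+\frac12$ for $k\ge1$. So eventually $F(x^k)-F^*\le\Delta:=(1+\varepsilon)\kappa/2$.

**Step 1: exact orbits.** Let $a=\|G(x)\|^2$ and $a'=\|G(Tx)\|^2$. Lemma 4(a),(b) gives $a'\le(1+\ell)^2a$, and therefore

$$2(F(x)-F(Tx))\ge a+\frac{a'}{1+\ell}\ge\frac{a'-a}\ell .$$

Hence $F+\|G\|^2/(2\ell)$ is nonincreasing along exact orbits.

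Start an exact orbit at a point with gap at most $\Delta$, and let $n_0=\lceil1/(\varepsilon\ell)\rceil$. One of its first $n_0$ points has $\|G\|^2\le2\varepsilon\ell\Delta$. The point $y$ reached after $n_0$ steps thus satisfies

$$\Big(\frac12+\frac1{2\ell}\Big)\|G(y)\|^2\le F(y)-F^*+\frac{\|G(y)\|^2}{2\ell}\le(1+\varepsilon)\Delta .$$

Over $n_0$ steps, a run departs from the exact orbit by at most $\sum_{i<n_0}(1+\ell)^i\le C_\varepsilon/\ell$. So for every large $k$ there is $y^k$ with

$$\|x^k-y^k\|\le C_\varepsilon/\ell,\qquad\|G(y^k)\|\le(1+\varepsilon)\sqrt S . \tag{5}$$

Let $K=\lceil1/\varepsilon\rceil+1$. If $\ell\ge\varepsilon/K^3$, then (5) gives $\|G(x^k)\|\le(1+\varepsilon)\sqrt S+C_\varepsilon$, which suffices. Assume from now on that $\ell<\varepsilon/K^3$.

**Step 2: reduction to the convex case.** Let $J+1=\lfloor\varepsilon/(\ell K)\rfloor$ and $n=(J+1)K$. Then $n\le\varepsilon/\ell\le\kappa$ and $J\ge\varepsilon/(3\ell K)$. Fix a large $N$. Summing (2) gives

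$$\sum_{k=N-n}^{N-1}\|x^{k+1}-x^k\|^2\le4\Delta+4n\le8\kappa,\qquad\text{so}\qquad\|x^{N-i}-x^N\|\le\sqrt{8\kappa i}\quad(i\le n).$$

Define $\tilde f=f+\frac\ell{1+\ell}B_h(\cdot,x^N)$. Up to an affine term it equals $(f+\frac\ell2\|\cdot\|^2)/(1+\ell)$, so it is convex with 1-Lipschitz gradient. Moreover $\tilde f\ge f$ and

$$\|\nabla\tilde f(x)-\nabla f(x)\|\le\ell\|x-x^N\| .$$

The last $n$ steps are therefore a run for $\tilde f+r$, with $\tilde G(x^N)=G(x^N)$ and block errors $E_j\le K\big(1+\ell\sqrt{8\kappa(j+1)K}\big)$. Since $j+1\le2(2j-1)$ for $j\ge1$,

$$\Big(\sum_{j=1}^J\frac{E_j^2}{2j-1}\Big)^{1/2}\le K\Big(\sqrt{1+\tfrac12\ln\kappa}+4\sqrt{\varepsilon\ell\kappa}\Big),\qquad E_0\le K+\sqrt{8\varepsilon\ell\kappa}.$$

For $y=y^{N-n}$, (5) gives

$$\frac{\|x^{N-n}-y\|}J\le C_\varepsilon,\qquad\|\tilde G(y)\|\le(1+\varepsilon)\sqrt S+\sqrt{8\varepsilon\ell\kappa}+C_\varepsilon .$$

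Since $K/(K-1)\le1+\varepsilon$, Theorem 6 yields

$$\|G(x^N)\|\le(1+C\sqrt\varepsilon)\sqrt{S+\tfrac12\ln\kappa}+C_\varepsilon .$$

Let $\kappa\to\infty$ and then $\varepsilon\to0$. □

### A.3 Lower Bound in Theorem 8

Keep $L=1$ and $S$ as above. Fix $\varepsilon\in(0,1)$, put $c=1-\varepsilon$, and let $\kappa$ be large. We construct closed runs, which can be repeated forever.

**The logarithmic component.** Take the example of Corollary 7 with $N=\lfloor\kappa/\ln^2\kappa\rfloor$, and add $f=\frac\mu2\|x\|^2$. Strong convexity of $f$ implies Assumption 2 (Karimi et al., 2016). Since $\|x^k\|\le N$, the same points form a run with errors at most $1+\mu N=1+o(1)$. We still have $Tx^N=0$, so one exact step closes the run. It reaches $\|G\|^2\ge(\frac12-o(1))\ln\kappa$.

**The cliff component.** Let $\ell>0$, $H=c\kappa/2$, $\sigma_1=\sqrt{2H/\mu}$, and

$$W(v)=\max\big\{2\mu v,\ 2c\min(v,\ell(H-v))\big\}.$$

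Set $\varphi(\sigma)=\mu\sigma^2/2$ for $\sigma\ge\sigma_1$. Continue it to the left by $\varphi'=\sqrt{W(\varphi)}$ until it vanishes at some $\sigma_0\ge0$, and by zero beyond that. Then $\varphi'$ is Lipschitz, $\varphi'^2\ge2\mu\varphi$, and $\varphi''\in\{0,\mu,c,-c\ell\}$ almost everywhere. At the point $\sigma_*$ where $\varphi=\ell H/(1+\ell)$, we have $\varphi'(\sigma_*)^2\ge c^2S$.

For small $p_0,\beta>0$, take $r=0$ and

$$f(s,t)=p(t)^2\varphi\big(s/p(t)\big),\qquad p(t)=1-(1-p_0)\cos^2\beta t .$$

Since $f_s=p\varphi'(s/p)$, we have $\|\nabla f\|^2\ge2\mu f$, which is Assumption 2. Also $f_t=pp'\chi(s/p)$, where $\chi=2\varphi-\sigma\varphi'$ is Lipschitz with compact support. So the Hessian is $\operatorname{diag}(\varphi'',0)+O(\beta)$ almost everywhere, uniformly, and Assumption 1 holds for small $\beta$.

The map $\sigma\mapsto\sigma-\varphi'(\sigma)$ is an increasing bijection. Let $s_*$ be the first point of the backward orbit of $\sigma_*$ with $s_*\ge\sigma_1$. Then $\mu s_*\le\sqrt c/(1-\mu)<1$.

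Errors of norm at most 1 can steer the iterate, in small steps, along any segment on which $\|\nabla f\|<1$. Put $t_1=\pi/(2\beta)$. For small $p_0$, we can therefore steer from $(0,0)$ to $(s_*,0)$ and on to $(s_*,t_1)$. Now switch the errors off. The iterate passes through $(\sigma_*,t_1)$, where $\|G\|^2\ge c^2S$, and converges to $(\sigma_0,t_1)$. Once it is close to that point, steer it to $(0,t_1)$ and back to the origin.

**Combining the components.** If $S\le\varepsilon\ln\kappa$, use the logarithmic component alone. If $S\ge\varepsilon^{-1}\ln\kappa$, use the cliff alone.

Otherwise use their direct sum, which satisfies Assumption 2 because $D$ is additive. During the error-free fall, the slope grows from below 1 to at least $c\sqrt S\ge e$, by a factor of at most $1+\ell$ per step. The fall thus lasts at least $1/\ell\ge\varepsilon\kappa/(2\ln\kappa)\ge N$ steps. Run the logarithmic component during the last $N$ of them, and keep it at zero beforehand. The components then receive errors at disjoint times and peak simultaneously.

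In all three cases, $\Phi^2\ge(1-C\varepsilon-o(1))(S+\frac12\ln\kappa)$. □

## B Proof of Theorem 9

### B.1 An Angle Estimate

For $k\ge1$, put $g^k=\nabla h(x^{k-1})-\nabla h(x^k)-e^{k-1}\in\partial F(x^k)$. Lemma 4(a) and nonexpansiveness of $\nabla h$ give

$$\|G(x^k)\|\le\|g^k\|\le\|G(x^{k-1})\|+2\delta. \tag{6}$$

For $\max(\|g^1\|,4\delta)\le\rho<\|g^N\|$, let $u(\rho)$ be the last of $g^1,\dots,g^N$ with norm at most $\rho$. By (6), $\rho-2\delta<\|u(\rho)\|\le\rho$.

**Lemma 12.** *If $\rho\le\rho'$, then*

$$\cos\angle\big(u(\rho),u(\rho')\big)\le\frac{\|u(\rho)\|}{\|u(\rho')\|}+5\sqrt{\frac\delta{\|u(\rho)\|}} .$$

*Proof.* Let $u(\rho)=g^s$, $u(\rho')=g^t$ and $R=\|g^s\|\ge2\delta$. The case $s=t$ is trivial, so let $s<t$. For $s<k\le t$ we have $\|g^k\|>R$.

Put $b=\nabla f(x^{k-1})-\nabla f(x^k)$, so that $x^{k-1}-x^k=g^k+e^{k-1}+b$. Cocoercivity gives $\langle b,g^k+e^{k-1}\rangle\ge0$. By convexity and smoothness,

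$$F(x^{k-1})-F(x^k)\ge\langle g^k,x^{k-1}-x^k\rangle+\tfrac12\|b\|^2\ge\|g^k\|^2-\delta\|g^k\|-\tfrac12\delta^2\ge(R-\delta)^2 .$$

Let $v=(x^s-x^t)/(t-s)$. Summing and using convexity at $x^s$ gives $\langle g^s,v\rangle\ge(R-\delta)^2$. Comparison with the exact orbit from $x^s$ gives $\|v\|\le R+\delta$. Hence $\|v-g^s\|^2\le6R\delta$.

Monotonicity of $\partial F$ gives $\langle g^t-g^s,v\rangle\le0$. Therefore $\langle g^t-g^s,g^s\rangle\le2\|g^t\|\sqrt{6R\delta}$. Divide by $R\|g^t\|$. □

### B.2 Proof of Part 1

Let $\rho_0=\max(\|g^1\|,4\delta)$, and suppose $2^{J-1}\rho_0<\|g^N\|\le2^J\rho_0$ with $J\ge1$. Let $\Gamma$ be the Gram matrix of the normalized vectors $u(2^j\rho_0)$, $0\le j<J$. For $i<j$, Lemma 12 gives

$$\Gamma_{ij}\le2^{1+i-j}+5\cdot2^{-(i+1)/2}.$$

So the positive entries of $\Gamma$ sum to at most $30J$. The sum of all entries is nonnegative, hence $\sum|\Gamma_{ij}|\le60J$. Since $\Gamma$ has rank at most $d$,

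$$J^2=(\operatorname{tr}\Gamma)^2\le d\sum\Gamma_{ij}^2\le60dJ .$$

Thus $J\le60d$, and (6) gives the first claim. The second follows by restarting the run, because $\liminf_k\|G(x^k)\|\le\delta$. □

### B.3 Proof of Part 2

Let $0<\eta<1$. It suffices to find $\delta_\eta>0$ such that $\|g^1\|\le1$ and $\delta\le\delta_\eta$ imply $\|g^N\|\le1+\eta$. Scaling then gives $\|g^N\|\le(1+\eta)\max(\|g^1\|,\delta/\delta_\eta)$, and (6) finishes the proof.

Suppose there are counterexamples with $\delta\to0$. Along a subsequence, the sets $\{u(\rho):1\le\rho\le1+\eta\}$ converge in Hausdorff distance to a compact set $U\subset\mathbb R^3$. The norms of its points fill $[1,1+\eta]$. By Lemma 12, $\cos\angle(a,b)\le\|a\|/\|b\|$ whenever $a,b\in U$ and $\|a\|\le\|b\|$.

Put $\pi(a)=a/\|a\|_\infty$. Projection onto the unit ball is nonexpansive, so for such $a,b$,

$$\|b\|-\|a\|\le\|b\|\big(1-\cos\angle(a,b)\big)\le\|\pi(a)-\pi(b)\|^2. \tag{7}$$

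We show that the set of norms has measure zero. For a closed square $Q$ in a face of $[-1,1]^3$, let $V(Q)=\{\|a\|:a\in U,\ \pi(a)\in Q\}$. By (7), $\operatorname{diam}V(Q)\le2\operatorname{area}Q$.

Fix an integer $m\ge2$ and divide $Q$ into $m^2$ equal cells. Call $Q$ *full* if every cell meets $\pi(U)$. In a full square, any two points of $\pi(U)$ are joined by a chain in $\pi(U)$ of at most $m$ steps between equal or touching cells. Applying (7) to each step gives $\operatorname{diam}V(Q)\le8\operatorname{area}(Q)/m$.

Start with the six faces, of total area 24. Stop at full squares. In every other square, discard an empty cell and continue with the remaining cells. After $j$ generations, the set of norms is covered by intervals of total length at most

$$\frac{192}m+48(1-m^{-2})^j .$$

Letting $j\to\infty$ and then $m\to\infty$ contradicts $\eta>0$. □

### B.4 Proof of Part 3

**The set of gradients.** We construct a compact connected set $A\subset\mathbb R^d\setminus\{0\}$, containing points of norms $1$ and $\theta^{\lfloor d/4\rfloor}$, such that

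$$\langle a,b\rangle<\|a\|^2\qquad\text{for all distinct }a,b\in A. \tag{8}$$

We use the following theorem of Whitney (1935): *there are a $C^2$ function $\psi$ on $\mathbb R^3$ and an arc $\Sigma$ such that $\nabla\psi=0$ on $\Sigma$ and $\psi$ is not constant on $\Sigma$.*

By Taylor's formula, after rescaling and adding a constant, we may assume that $\Sigma$ lies in the unit ball, $\min_\Sigma\psi=0$, and $|\psi(p)-\psi(q)|\le\frac12\|p-q\|^2$ on $\Sigma$. Put

$$a(p)=\sqrt{1+\psi(p)}\,\Big(p,\sqrt{1-\|p\|^2}\Big)\in\mathbb R^4,\qquad\theta=\sqrt{1+\max\nolimits_\Sigma\psi}>1 .$$

Since $\|a(p)-a(q)\|\ge\|p-q\|$, for $p\ne q$ we have

$$2\big(\|a(p)\|^2-\langle a(p),a(q)\rangle\big)=\|a(p)-a(q)\|^2+\psi(p)-\psi(q)>0 .$$

So $A_1=a(\Sigma)$ satisfies (8).

For general $d$, place $A_j=\theta^{j-1}A_1$, $j\le\lfloor d/4\rfloor$, in mutually orthogonal copies of $\mathbb R^4$. Join a longest vector of $A_j$ to a shortest vector of $A_{j+1}$ by a quarter circle centered at the origin. Let $A$ be the union.

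Two points on the same circle have equal norms, so they satisfy (8). Any other two points are both nonzero in at most one block. If there is no such block, they are orthogonal. Otherwise their components in that block are $sa$ and $tb$, with $a,b\in A_j$ and $s,t\in(0,1]$, and the points have norms $\|a\|$ and $\|b\|$. Their inner product $st\langle a,b\rangle$ is less than $\|a\|^2$ unless the points coincide. This proves (8).

**The run.** Let $f=0$ and $r(x)=\max_{b\in A\cup\{0\}}\langle b,x\rangle$. By (8), $\partial r(\tau a)=\{a\}$ for $a\in A$ and $\tau>0$. Consequently $G(\tau a)=a$ for $\tau\ge1$.

Fix $\delta>0$. The map $\partial r$ is bounded with closed graph, and $A$ is compact. So there is $\varepsilon>0$ such that $\operatorname{dist}(v,A)<\varepsilon$ and $w\in\partial r(v)$ imply $\|w-v\|\le\delta/2$.

Choose $a,b\in A$ with $\|a\|=1$ and $\|b\|=\theta^{\lfloor d/4\rfloor}$. Join them by a polygonal line in the $\varepsilon$-neighborhood of $A$. Because the harmonic series diverges, for large $N$ this line contains points $v_0=a,\dots,v_N=b$ with

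$$\|v_{k-1}-v_k\|\le\frac\delta{2(N+2-k)} .$$

Put $x^k=(N+1-k)v_k$. Then

$$x^{k-1}-x^k=v_k+(N+2-k)(v_{k-1}-v_k)$$

lies within $\delta$ of $\partial r(x^k)=\partial r(v_k)$. So this is a run, with $G(x^0)=a$ and $G(x^N)=b$.

For the last claim, take this run with $\delta=2$ and close it. One exact step sends $b$ to $0$, and the constant error $-2a$ leads through $a,2a,\dots,(N+1)a=x^0$. Now add $f=\frac\mu2\|x\|^2$, with $\mu\le1$ so small that $\|\nabla f\|\le1$ on the loop. The loop is then a run with $\delta=3$ for a strongly convex problem, and still $G(b)=b$. □
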